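# The ε-Subdifferential of Convex Suprema Without the Closure Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Hantoute and López described the ε-subdifferential of a supremum $f$ of convex functions $f_t$ through finite convex combinations of the data, assuming that the closed hull of $f$ is the supremum of the closed hulls of the $f_t$. We remove this assumption when the space is Fréchet, $f$ is proper and lower semicontinuous, and the family is countable. Neither interior points nor regularity of the $f_t$ is required. The subgradients are computed along the affine hull of $\operatorname{dom}f$, in its natural Fréchet topology, and they can be taken in the original dual for all such families exactly when this hull is closed. For each such $f$ we also determine exactly how large the family may be. In arbitrary locally convex spaces, for suprema with a proper closed hull, we give a necessary and sufficient condition for the original formula. One critical value of ε is excluded, at which the original statement can fail.

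**Keywords** Supremum function · ε-Subdifferential · Closure condition · Line segment principle · Fréchet space

**Mathematics Subject Classification** 46N10 · 52A41 · 49J52 · 03E17

## 1 Introduction

Formulas for the subdifferential of a pointwise supremum go back to the beginnings of convex analysis ([5, 18]), and they now cover arbitrary index sets and locally convex spaces (see [9, 12, 13, 15, 16]). For the maximum $f$ of finitely many proper convex functions $f_1,\dots,f_m$, no regularity is needed. By a result of [8] (see also [10, Corollary 15]), for $x\in\operatorname{dom}f$ and $\varepsilon\ge0$,

$$\partial_\varepsilon f(x)=\bigcup_{g}\partial_{\varepsilon+g(x)-f(x)}g(x),\tag{1}$$

where $g$ runs over the convex combinations of the $f_k$, with $0\cdot(+\infty)=+\infty$.

The main theorem of Correa, Hantoute and López [10, Theorem 12] extends (1) to the supremum $f$ of any family of convex functions $f_t:X\to\overline{\mathbb R}$, $t\in T$, whose closed hulls satisfy the *closure condition*

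$$\bar f=\sup_{t\in T}\bar f_t.\tag{2}$$

It states that, for $x\in\operatorname{dom}f$ and $\varepsilon>0$,

$$\partial_\varepsilon f(x)=\operatorname{cl}\Big\{\bigcup_{\lambda\in\Delta(T^p)}\partial_{\varepsilon+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_D)(x)\Big\}.\tag{3}$$

Here the $f_\lambda$ are finite convex combinations of the data, and

$$T^p:=\{t\in T:\bar f_t\text{ is proper}\},\qquad D:=\bigcap_{t\in T\setminus T^p}\operatorname{cl}(\operatorname{dom}f_t).$$

Condition (2) holds if the data are lower semicontinuous (lsc), or if $f$ is finite and continuous somewhere ([12, Corollary 9]). Variants of it are used in [15, 16], and the recent papers [6, 7] also work with lsc data or with a condition of this type. It can be avoided by intersecting over all finite-dimensional sections of $\operatorname{dom}f$ ([9, Proposition 3]). The usual assumptions for dispensing with those sections are a nonempty relative interior of $\operatorname{dom}f$ and the continuity of $f$ on it. They exclude such domains as the positive cone of $L^p[0,1]$, $1\le p<\infty$, and the set of probability densities in $L^1[0,1]$.

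Our aim is to remove (2) without interior points and without finite-dimensional sections. Let $X$ be a Fréchet space, let the $f_t$ be proper and convex, and let $f$ be proper and lsc. Put $A:=\operatorname{aff}(\operatorname{dom}f)$. Our main result, Theorem 8, shows that if $T$ is countable and $A$ is closed, as it is for the two domains above, then

$$\partial_\varepsilon f(x)=\operatorname{cl}\Big\{\bigcup_{\lambda\in\Delta(T)}\partial_{\varepsilon+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_A)(x)\Big\}\qquad(x\in\operatorname{dom}f,\ \varepsilon>0).$$

If $A$ is not closed, the formula still holds when the subgradients and the closure are taken in a dual space canonically attached to $A$. The theorem also covers separable index spaces with lsc dependence on the index, and all families with fewer than $\kappa(\operatorname{dom}f)$ members, where $\kappa$ is an algebraic invariant of convex sets (Definition 1).

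Theorem 9 shows that the closedness of $A$ and the bound $\kappa(\operatorname{dom}f)$ are both exact, for every proper lsc convex $f$ on a Fréchet space. In particular, (3) holds for all countable families of proper convex functions with supremum $f$ if and only if $A=X$. It holds for such families of every size if and only if $\operatorname{dom}f$ has an interior point.

In an arbitrary locally convex space, and for $\bar f$ proper, Theorem 7 replaces (2) by a necessary and sufficient condition. It also shows that under (2) combinations of two functions suffice, if the closure is replaced by the closed convex hull. The value $\varepsilon=f(x)-\bar f(x)$ has to be excluded, since (3) can fail there even under (2) (Example 1). Apart from this correction, Theorem 7 contains [10, Theorem 12].

Section 2 fixes the notation. Section 3 proves our main tool, a line segment principle for convex sets without interior points. Section 4 treats general locally convex spaces, and Section 5 contains the main theorem, its converse and an optimality condition.

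## 2 Preliminaries

Throughout, $X$ is a real separated locally convex space (lcs) with origin $\theta$, and every dual space carries its weak\* topology. A Fréchet space is a complete metrizable lcs. We write $\operatorname{co}$, $\overline{\operatorname{co}}$ and $\operatorname{aff}$ for the convex, closed convex and affine hulls, $\mathrm I_B$ for the indicator function of $B$, and

$$]p,w]:=\{(1-s)p+sw:0<s\le1\}.$$

An empty intersection is the whole space, and $(+\infty)+(-\infty)=+\infty$.

The set $\mathbb R_+^{(T)}$ consists of the finitely supported maps $\lambda:T\to\mathbb R_+$, and $\Delta(T)$ of those with sum one. We put $\Delta^2(T):=\{\lambda\in\Delta(T):|\operatorname{supp}\lambda|\le2\}$ and $f_\lambda:=\sum_{t\in\operatorname{supp}\lambda}\lambda_tf_t$.

The closed hull $\bar g$ of $g:X\to\overline{\mathbb R}$ has epigraph $\operatorname{cl}(\operatorname{epi}g)$, and $\Gamma_0(X)$ is the class of proper lsc convex functions. For a convex $g$ with nonempty domain there are two possibilities (see [19]). Either $\bar g$ is proper and equals the supremum of the continuous affine minorants of $g$, or $\bar g$ is $-\infty$ on $\operatorname{cl}(\operatorname{dom}g)$ and $+\infty$ elsewhere. The linear part of an affine function $a$ is denoted by $\nabla a$.

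The ε-subdifferential of $g$ at $x$ is

$$\partial_\varepsilon g(x):=\{x^*\in X^*:g(y)\ge g(x)+\langle x^*,y-x\rangle-\varepsilon\text{ for all }y\in X\}.$$

It is empty if $g(x)\notin\mathbb R$ or $\varepsilon<0$. When $g\le f$ and $f(x)\in\mathbb R$, we have

$$\partial_{\varepsilon+g(x)-f(x)}g(x)=\{x^*\in X^*:f(x)-\varepsilon+\langle x^*,\cdot-x\rangle\le g\}\subset\partial_\varepsilon f(x).\tag{4}$$

The set $\partial_\varepsilon f(x)$ is closed and convex, and it is empty if $\varepsilon<f(x)-\bar f(x)$.

The following construction is classical for cones and in the theory of convex series (cf. [1, 14]).

**Lemma 1** *Let $X$ be a Fréchet space with a decreasing base $(U_n)_{n\ge1}$ of closed convex balanced neighborhoods of $\theta$. Let $C\ni\theta$ be closed and convex, and put*

$$Y:=\operatorname{span}C,\qquad C_n:=C\cap U_n,\qquad V_n:=2^{-n}(C_n-C_n).$$

*There is exactly one Fréchet topology $\tau$ on $Y$ finer than the induced one, and $(V_n)$ is a base of $\tau$-neighborhoods of $\theta$. The two topologies coincide if and only if $Y$ is closed.*

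**Proof** Every element of $Y$ is a positive multiple of some $c-c'$ with $c,c'\in C$, and $sc,sc'\in C_n$ for small $s>0$. So the convex symmetric sets $V_n$ are absorbing in $Y$. Since $2V_{n+1}\subset V_n\subset U_n$, they define a metrizable locally convex topology $\tau$, finer than the induced one.

A $\tau$-Cauchy sequence has a subsequence $(y_n)$ with $y_{n+1}-y_n=2^{-n}(c_n-c_n')$, where $c_n,c_n'\in C_n$. The set $C_n$ is closed and convex, and contains $\theta$ and all $c_k$ with $k\ge n$. Hence $\sum_k2^{-k}c_k$ converges in $X$ and $\sum_{k>n}2^{-k}c_k\in2^{-n}C_n$. The same is true for $(c_k')$. Thus $(y_n)$ has a limit $y$ in $X$, and $y-y_{n+1}\in V_n$. This proves that $\tau$ is complete.

Uniqueness follows from the closed graph theorem. The last assertion follows because $Y$ is complete for the induced topology exactly when it is closed. □

## 3 Intersection of Convex Sets

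In finite dimensions, the closure of an intersection of convex sets is the intersection of the closures if the relative interiors have a common point ([17, Theorems 6.1 and 6.5]). We prove a counterpart in which all relative interiors may be empty.

For a nonempty convex set $B$ and $w\in B$, let

$$L_B(w):=\{v:w\pm sv\in B\text{ for some }s>0\}.$$

The *intrinsic core* of $B$ is the set of points $w$ with $L_B(w)=\operatorname{span}(B-B)$. Convexity gives

$$L_B(w)\subset L_B(z)\quad\text{whenever }w,y\in B\text{ and }z\in\,]y,w].\tag{5}$$

**Definition 1** We denote by $\kappa(B)$ the least cardinality of a set $E\subset\operatorname{span}(B-B)$ that is contained in no $L_B(w)$, $w\in B$. If there is no such set, that is, if the intrinsic core of $B$ is nonempty, we put $\kappa(B):=\infty$, a symbol larger than every cardinal.

Clearly $\kappa(C)\le\kappa(B)$ if the convex sets $C\subset B$ have the same affine hull. Moreover, for a proper convex function $g$,

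$$\kappa(\operatorname{epi}g)\ge\kappa(\operatorname{dom}g).\tag{6}$$

Indeed, if $v\in L_{\operatorname{dom}g}(w)$, then $g(w\pm sv)\le g(w)+O(s)$ as $s\downarrow0$. Hence $(v,\beta)\in L_{\operatorname{epi}g}(w,g(w)+1)$ for every $\beta\in\mathbb R$.

The next lemma uses the averaging device by which quasi-relative and face relative interior points are constructed in [4, 11].

**Lemma 2** *Let $C$ be a closed convex subset of a Fréchet space $Y$ with $\operatorname{aff}C=Y$. There are neighborhoods $W_n$ of $\theta$, $n\ge1$, such that for every choice of $v_n\in W_n$ some $w\in C$ satisfies*

$$w\pm v_n\in C\quad\text{for all }n.$$

*In particular, $\kappa(C)>\aleph_0$.*

**Proof** After a translation, $\theta\in C$. By Lemma 1 with $X=Y$, the sets $W_n:=\frac12V_n$ are neighborhoods of $\theta$. Write $v_n=2^{-n-1}(c_n-c_n')$ with $c_n,c_n'\in C_n$, and put

$$w:=\sum_{k\ge1}2^{-k}\,\frac{c_k+c_k'}2\in C.$$

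The points $w+v_n$ and $w-v_n$ are obtained by replacing the $n$-th midpoint in this series by $c_n$ and $c_n'$, respectively. So they belong to $C$. The last assertion holds because each $W_n$ is absorbing. □

**Proposition 3** *Let $Y$ and $C$ be as in Lemma 2, and let $B\subset Y$ be a convex set containing $C$. For every $p\in\operatorname{cl}B$ there is $w\in C$ with $]p,w]\subset B$.*

**Proof** Choose $b_n\in B$ with $v_n:=n(b_n-p)\in W_n$, and let $w$ be given by Lemma 2. Then

$$\frac{n}{n+1}\,p+\frac1{n+1}\,w=\frac n{n+1}\,b_n+\frac1{n+1}(w-v_n)\in B\quad\text{for all }n.$$

Since also $w\in B$, convexity gives $]p,w]\subset B$. □

Unlike in the classical line segment principle, the endpoint $w$ depends on $B$ and $p$. The invariant $\kappa$ allows us to use one endpoint for many sets.

**Theorem 4** *Let $B_t$, $t\in T$, be convex subsets of a Fréchet space $Y$. Suppose that $B:=\bigcap_tB_t$ contains a closed convex set $C$ with $\operatorname{aff}C=Y$. If the set $N:=\{t:B_t\text{ is not closed}\}$ satisfies $|N|<\kappa(B)$, in particular if it is countable, then*

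$$\operatorname{cl}B=\bigcap_{t\in T}\operatorname{cl}B_t.$$

**Proof** We may assume that $\theta\in C$. Only "$\supset$" needs a proof, so let $p\in\bigcap_t\operatorname{cl}B_t$. For $t\in N$, Proposition 3 gives $w_t\in C$ with $]p,w_t]\subset B_t$. As $|N|<\kappa(B)$, there are $z\in B$ and numbers $s_t\in\,]0,1]$ such that $z-s_tw_t\in B$ for all $t\in N$. The point $w:=z/2\in B$ satisfies

$$w=\frac{s_t}2\,w_t+\frac12(z-s_tw_t)+\frac{1-s_t}2\,\theta\qquad(t\in N).$$

Let $q\in\,]p,w]$. For $t\in N$, the point $q$ is a convex combination of $p$, $w_t$ and two points of $B$, in which $w_t$ has positive weight. Grouping the first two terms, we write $q$ as a convex combination of a point of $]p,w_t]$ and two points of $B$. Hence $q\in B_t$. For $t\notin N$, we have $q\in B_t$ because $p,w\in B_t$. Therefore $]p,w]\subset B$, and $p\in\operatorname{cl}B$.

Finally, $\kappa(B)\ge\kappa(C)>\aleph_0$ by Lemma 2. □

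In separable Banach spaces the least possible value of $\kappa(C)$ can be identified. Let $\operatorname{add}(\mathcal N)$ be the least number of Lebesgue null sets whose union is not null. Bartoszyński's theorem ([2]; [3, Section 2.3]) states that $\operatorname{add}(\mathcal N)$ is the least cardinality of a set $F\subset\ell_1^+$ that is not *dominated*. Here $F$ is dominated if there is $b\in\ell_1^+$ such that each $a\in F$ satisfies $a_k\le b_k$ for all large $k$.

Equivalently, $F$ is dominated if some strictly positive $b\in\ell_1$ satisfies $\sup_ka_k/b_k<\infty$ for each $a\in F$. For one implication, add $2^{-k}$ to $b_k$. For the other, multiply $b$ by a sequence tending to infinity slowly enough to preserve summability.

**Proposition 5** *If $C$ is a closed convex subset of a separable Banach space $Y$ and $\operatorname{aff}C=Y$, then $\kappa(C)\ge\operatorname{add}(\mathcal N)$. Equality holds for the positive cone $\ell_2^+$ of $\ell_2$.*

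**Proof** Assume that $\theta\in C$, and apply Lemma 1 with the unit ball as $U_1$. The set $C_1-C_1$ contains a closed ball of some radius $\rho>0$ about $\theta$. Take a sequence $y_k=c_k-c_k'$, with $c_k,c_k'\in C_1$, that lies in this ball and is dense in it.

Every $v\in Y$ has the form $\sum_ka_k^vy_k$ with $a^v\in\ell_1^+$. Indeed, if $\|v\|\le\rho$, choose $k_0$ with $\|v-y_{k_0}\|\le\rho/2$, repeat with $2(v-y_{k_0})$, and so on. This gives $v=\sum_{j\ge0}2^{-j}y_{k_j}$, and the general case follows by scaling.

Let $E\subset Y$ with $|E|<\operatorname{add}(\mathcal N)$. There is a strictly positive $b$ with $\sum_kb_k=1$ and $\sup_ka_k^v/b_k<\infty$ for each $v\in E$. Put $w:=\sum_kb_k(c_k+c_k')/2\in C$. Given $v\in E$, choose $s>0$ with $sa_k^v\le b_k/2$ for all $k$. Then

$$w\pm sv=\sum_k\Big[\Big(\frac{b_k}2\pm sa_k^v\Big)c_k+\Big(\frac{b_k}2\mp sa_k^v\Big)c_k'\Big]\in C.$$

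So $E\subset L_C(w)$, which proves the inequality.

Now take a set $F\subset\ell_1^+$ of cardinality $\operatorname{add}(\mathcal N)$ that is not dominated, and put $E:=\{(\sqrt{a_k})_k:a\in F\}$. A vector $v$ belongs to $L_{\ell_2^+}(w)$ exactly when $|v|$ is bounded coordinatewise by a multiple of $w$. If $E$ were contained in $L_{\ell_2^+}(w)$, the sequence $b_k:=w_k^2+2^{-k}$ would show that $F$ is dominated. Hence $\kappa(\ell_2^+)\le\operatorname{add}(\mathcal N)$. □

## 4 Locally Convex Setting

This section determines when (3) holds in an arbitrary lcs. As in [10], we start from affine functions. Formula (7) below is [10, Theorem 4, formula (12)], and we include a direct proof.

**Lemma 6** *Let $\phi$ be the supremum of a nonempty set $\mathcal A$ of continuous affine functions on $X$. Let $x\in X$ and $c\in\mathbb R$ satisfy $c<\phi(x)<+\infty$. Then*

$$\{x^*:c+\langle x^*,\cdot-x\rangle\le\phi\}=\operatorname{cl}\{\nabla a:a\in\operatorname{co}\mathcal A,\ a(x)\ge c\}.\tag{7}$$

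*Moreover, every $a\in\operatorname{co}\mathcal A$ is a convex combination of functions that take the value $a(x)$ at $x$ and lie on segments with endpoints in $\mathcal A$.*

**Proof** The inclusion "$\supset$" is clear. Let $x^*$ belong to the left-hand side, and consider the convex set

$$P:=\{(\nabla a,\beta):a\in\operatorname{co}\mathcal A,\ \beta\le a(x)\}.$$

If $(x^*,c)\notin\operatorname{cl}P$, separation gives $(v,\sigma)\in X\times\mathbb R$ with

$$\langle x^*,v\rangle+\sigma c>\sup\{\langle z^*,v\rangle+\sigma\beta:(z^*,\beta)\in P\}.$$

Necessarily $\sigma\ge0$. Since $\beta\le\phi(x)$ on $P$, the inequality persists if $\sigma$ is slightly increased, so we may normalize to $\sigma=1$. It then reads $c+\langle x^*,v\rangle>\phi(x+v)$, a contradiction.

Thus $(x^*,c)\in\operatorname{cl}P$. Choose $a_0\in\mathcal A$ with $a_0(x)>c$. The segment $](x^*,c),(\nabla a_0,a_0(x))]$ lies in $(\operatorname{cl}P)\cap\{\beta>c\}$, hence in $\operatorname{cl}(P\cap\{\beta>c\})$. So does its endpoint $(x^*,c)$, and (7) follows.

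Finally, let $a$ be a convex combination of $a_1,\dots,a_m\in\mathcal A$. Its vector of weights belongs to the polytope

$$\Big\{\mu\in\mathbb R_+^m:\sum_i\mu_i=1,\ \sum_i\mu_ia_i(x)=a(x)\Big\},$$

whose vertices have at most two nonzero coordinates. □

Let $R_\varepsilon(x)$ denote the union in (3), and let $R^2_\varepsilon(x)$ be the same union taken over $\lambda\in\Delta^2(T^p)$. Since $f_\lambda+\mathrm I_D\le f$, relation (4) gives

$$\overline{\operatorname{co}}\,R_\varepsilon(x)\subset\partial_\varepsilon f(x)\quad\text{whenever }f(x)\in\mathbb R.\tag{8}$$

**Theorem 7** *Let $X$ be an lcs, and let $f_t:X\to\overline{\mathbb R}$, $t\in T$, be convex functions whose supremum $f$ has a proper closed hull. The following are equivalent:*

(i) *Formula (3) holds for all $x\in\operatorname{dom}f$ and all $\varepsilon\ge0$ with $\varepsilon\ne f(x)-\bar f(x)$.*

(ii) *Formula (3) holds for some $x\in\operatorname{dom}f$ and all $\varepsilon>f(x)-\bar f(x)$.*

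(iii) $\bar f=\sup_{\lambda\in\Delta(T^p)}\overline{f_\lambda+\mathrm I_D}$.

*Condition (2) implies these statements. It also implies, for $x$ and $\varepsilon$ as in* (i)*, that*

$$\partial_\varepsilon f(x)=\overline{\operatorname{co}}\,R^2_\varepsilon(x).\tag{9}$$

**Proof** Let $\mathcal A$ be the set of continuous affine functions lying below some $f_\lambda+\mathrm I_D$, $\lambda\in\Delta(T^p)$. This set is convex, and its supremum $\psi\le\bar f$ is the right-hand side of (iii). By (4),

$$R_\varepsilon(x)=\{\nabla a:a\in\mathcal A,\ a(x)\ge f(x)-\varepsilon\}.$$

If $\varepsilon<f(x)-\bar f(x)$, all the sets in (3) and (9) are empty, by (8).

Assume (iii), and let $\varepsilon>f(x)-\bar f(x)$. The functions $f$ and $\bar f$ have the same continuous affine minorants, so (7) with $c:=f(x)-\varepsilon$ gives (3). Thus (iii) implies (i), which implies (ii).

Assume (ii). Let $a$ be a continuous affine minorant of $f$, let $\eta>0$, and put $\varepsilon:=f(x)-a(x)+\eta$. Then $\varepsilon>f(x)-\bar f(x)$ and $\nabla a\in\partial_\varepsilon f(x)=\operatorname{cl}R_\varepsilon(x)$. Every $x^*\in R_\varepsilon(x)$ satisfies $a(x)-\eta+\langle x^*,\cdot-x\rangle\le\psi$. Passing to the limit, we obtain $a-\eta\le\psi$. Hence $\bar f\le\psi$, and (iii) holds.

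Finally, assume (2). For $t\notin T^p$, the function $\bar f_t$ is $-\infty$ on $\operatorname{cl}(\operatorname{dom}f_t)$ and $+\infty$ elsewhere. Consequently $T^p\ne\emptyset$ and

$$\bar f=\sup_{t\in T^p}(\bar f_t+\mathrm I_D)\le\sup_{t\in T^p}\overline{f_t+\mathrm I_D}\le\bar f.$$

This gives (iii). It also shows that $\bar f$ is the supremum of the set $\mathcal A_1$ of continuous affine functions lying below some $f_t+\mathrm I_D$, $t\in T^p$. A function on a segment with endpoints in $\mathcal A_1$ lies below $f_\lambda+\mathrm I_D$ for some $\lambda\in\Delta^2(T^p)$. So the two assertions of Lemma 6, applied to $\mathcal A_1$, give "$\subset$" in (9). The opposite inclusion follows from (8). □

The range $\varepsilon>f(x)-\bar f(x)$ already appears in a related formula of Pérez-Aros [16, Proposition 3.1]. The critical value is not excluded in [10, Theorem 12], but it has to be.

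**Example 1** On $X=\mathbb R$, let $f_n$ be $+\infty$ on $]-\infty,0[$, equal to $1$ at $0$, and equal to $-1/n$ on $]0,+\infty[$. Then $\bar f=\mathrm I_{\mathbb R_+}=\sup_n\bar f_n$, so (2) holds, and $D=\mathbb R$. We have $\partial_1f(0)=\,]-\infty,0]$. However, $f_\lambda(0)=1$ and $f_\lambda$ is a negative constant on $]0,+\infty[$, so $\partial_1f_\lambda(0)=\emptyset$ for every $\lambda$. Thus (3) fails for $x=0$ and $\varepsilon=1$.

At the critical value one uses instead the identity $\partial_\varepsilon f(x)=\bigcap_{\delta>\varepsilon}\partial_\delta f(x)$.

**Example 2** Condition (iii) is strictly weaker than (2). Let $f_1$ be obtained from $\mathrm I_{\mathbb R_+}$ by changing the value at $0$ to $1$, and let $f_2(y):=f_1(-y)$. Then $f=\frac12(f_1+f_2)=1+\mathrm I_{\{0\}}$ is lsc, so (iii) holds. But $\bar f_1(0)=\bar f_2(0)=0$.

## 5 Suprema Without the Closure Condition

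For a proper convex function $f$ on an lcs $X$, put

$$A:=\operatorname{aff}(\operatorname{dom}f),\qquad Y:=A-A.$$

A vector topology on $Y$ is carried to $A$ by translation. We replace (2) by the following assumption, which involves only $f$.

**(H)** There are a Fréchet topology $\tau$ on $Y$, finer than the one induced by $X$, and a $\tau$-closed convex set $C\subset A$ with $\operatorname{aff}C=A$, on which $f$ is bounded above.

*Every $f\in\Gamma_0(X)$ on a Fréchet space satisfies* (H). Indeed, take $x_0\in\operatorname{dom}f$ and $C:=\{y:f(y)\le f(x_0)+1\}$. This set contains an initial part of each segment joining $x_0$ to a point of $\operatorname{dom}f$. So $\operatorname{aff}C=A$, and Lemma 1 applies to $C-x_0$. The same argument works if $X$ merely admits a finer Fréchet topology, as a dual Banach space with its weak\* topology does. By the closed graph theorem, $\tau$ is always determined by $Y$.

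Let $Y^*$ be the dual of $(Y,\tau)$, with the topology $\sigma(Y^*,Y)$. For $x\in A$, we denote by $\partial^\tau_\delta h(x)\subset Y^*$ the δ-subdifferential at $\theta$ of the function $y\mapsto h(x+y)$ on $(Y,\tau)$. To allow improper data, we put

$$T^+:=\{t\in T:f_t>-\infty\text{ on }A\},\qquad D_A:=A\cap\bigcap_{t\in T\setminus T^+}\operatorname{cl}_\tau(A\cap\operatorname{dom}f_t).$$

If all the $f_t$ are proper, then $T^+=T$ and $D_A=A$. We can now state the main result.

**Theorem 8** *Let $X$ be an lcs, and let $f_t:X\to\overline{\mathbb R}$, $t\in T$, be convex functions whose supremum $f$ is proper and satisfies* (H)*. Suppose that $T$ is countable or, more generally, that some $S\subset T$ satisfies*

$$f=\sup_{t\in S}f_t\ \text{ on }A\qquad\text{and}\qquad|\{t\in S:f_t\text{ is not lsc}\}|<\kappa(\operatorname{dom}f).\tag{10}$$

*Let $x\in\operatorname{dom}f$, and let $\varepsilon\ge0$ with $\varepsilon\ne f(x)-\bar f(x)$.*

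(a) *With the closure taken in $Y^*$,*

$$\partial_\varepsilon f(x)=\Big\{x^*\in X^*:\ x^*|_Y\in\operatorname{cl}\bigcup_{\lambda\in\Delta(T^+)}\partial^\tau_{\varepsilon+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_{D_A})(x)\Big\}.\tag{11}$$

(b) *Suppose that $A$ is closed and $\tau$ is the induced topology. (If $X$ is Fréchet, the first condition implies the second.) Then, with subgradients and closure taken in $X^*$,*

$$\partial_\varepsilon f(x)=\operatorname{cl}\Big\{\bigcup_{\lambda\in\Delta(T^+)}\partial_{\varepsilon+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_{D_A})(x)\Big\}.\tag{12}$$

*Both formulas remain true if $\Delta(T^+)$ is replaced by $\Delta^2(T^+)$ and $\operatorname{cl}$ by $\overline{\operatorname{co}}$.*

**Proof** Let $m\in\mathbb R$ be an upper bound for $f$ on $C$. Lemma 2 gives $\kappa(\operatorname{dom}f)\ge\kappa(C)>\aleph_0$, so countable families satisfy (10). On $(Y,\tau)$, define

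$$g_t(y):=f_t(x+y),\qquad g(y):=f(x+y).$$

The closed hulls of these functions are taken with respect to $\tau$.

*Step 1: the family $(g_t)$ satisfies the closure condition.* The sets $\operatorname{epi}g_t$, $t\in S$, are convex subsets of the Fréchet space $Y\times\mathbb R$. Their intersection is $\operatorname{epi}g$. It contains the closed convex set $(C-x)\times[m,+\infty[$, whose affine hull is $Y\times\mathbb R$. If $f_t$ is lsc, then $\operatorname{epi}g_t$ is closed. By (10) and (6), Theorem 4 applies, and

$$\bar g=\sup_{t\in S}\bar g_t\le\sup_{t\in T}\bar g_t\le\bar g.$$

*Step 2: $\bar g_t$ is proper if and only if $t\in T^+$.* The "only if" part is clear. Suppose that $\bar g_t$ is improper. Since $\theta\in\operatorname{dom}g_t$, we have $\bar g_t(\theta)=-\infty$. Let $(W_n)$ be given by Lemma 2 for the set $C-x$, and choose $v_n\in W_n$ with $g_t(v_n)\le-n$. There is $w\in Y$ such that $w-v_n\in C-x$ for all $n$. Then $g_t(w-v_n)\le m$, and convexity gives

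$$g_t(w/2)\le(m-n)/2\quad\text{for all }n.$$

Hence $g_t(w/2)=-\infty$ and $t\notin T^+$. This step does not use (10).

*Step 3: proof of* (a). The restriction to $Y$ of any $x^*\in X^*$ belongs to $Y^*$. Since $\operatorname{dom}f\subset x+Y$,

$$x^*\in\partial_\varepsilon f(x)\iff x^*|_Y\in\partial_\varepsilon g(\theta).\tag{13}$$

By Step 2, the union in (11) is the set $R_\varepsilon(\theta)$ associated with the family $(g_t)$. So (8) and (13) give "$\supset$" in (11) and in its two-index version. This settles the case $\varepsilon<f(x)-\bar f(x)$, in which $\partial_\varepsilon f(x)=\emptyset$.

Now let $\varepsilon>f(x)-\bar f(x)$. Then $\bar f$ is proper. The function $\bar f(x+\cdot)$ is a $\tau$-lsc minorant of $g$, so $\bar g$ is proper and $\varepsilon>g(\theta)-\bar g(\theta)$. By Step 1 and Theorem 7,

$$\partial_\varepsilon g(\theta)=\operatorname{cl}R_\varepsilon(\theta)=\overline{\operatorname{co}}\,R^2_\varepsilon(\theta),$$

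and (13) gives the conclusion.

*Step 4: proof of* (b). If $\varepsilon<f(x)-\bar f(x)$, both sides are empty by (4). Otherwise $\bar f$ is proper. Under the assumptions of (b), the closed hull of $f_t+\mathrm I_A$ in $X$ equals $\bar g_t(\cdot-x)$ on $A$ and $+\infty$ elsewhere. The same relation holds between $\bar f$ and $\bar g$. By Step 1, the family $(f_t+\mathrm I_A)_{t\in T}$, whose supremum is $f$, satisfies (2). By Step 2, formula (3) for this family is exactly (12). Theorem 7 gives (12) and its two-index version. □

**Remark 1** Under (H), assumption (10) also holds in each of the following cases.

- $T$ is a separable topological space and $t\mapsto f_t(y)$ is lsc for every $y\in A$. Any countable dense subset of $T$ can then be taken as $S$.
- $(Y,\tau)$ is a separable Banach space and $|T|<\operatorname{add}(\mathcal N)$, by Proposition 5.
- The intrinsic core of $\operatorname{dom}f$ is nonempty.

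In the next example, (11) applies although (3) fails for every choice of a set $D\supset\operatorname{dom}f$.

**Example 3** Let $X=\ell_2$ and $C:=\{y\ge0:\sum_kky_k\le1\}$. Define $f_n(y):=-\sum_{k\ge n}ky_k$ on $C$, and $f_n:=+\infty$ elsewhere. These functions increase to $f=\mathrm I_C\in\Gamma_0(X)$. The space $Y$ consists of the sequences for which the norm $\sum_kk|y_k|$ is finite. Testing at the points $e_k/k$, where $e_k$ are the unit vectors, we find for $\varepsilon>0$ that

$$\partial_\varepsilon f(\theta)=\{\xi\in\ell_2:\xi_k\le\varepsilon k\text{ for all }k\},$$

$$\partial^\tau_\varepsilon f_n(\theta)=\{\xi\in Y^*:\xi_k\le\varepsilon k\text{ for }k<n,\ \ \xi_k\le(\varepsilon-1)k\text{ for }k\ge n\}.$$

For $\varepsilon<1$, the second set contains no element of $\ell_2$. Each $f_\lambda$ lies below some $f_n$ and has domain $C$. So the right-hand side of (3) at $\theta$ is empty, whatever $D\supset C$ is used. On the other hand, given $\xi\in\partial_\varepsilon f(\theta)$, replace its coordinates of index $k\ge n$ by $(\varepsilon-1)k$. The resulting elements of $\partial^\tau_\varepsilon f_n(\theta)$ converge to $\xi$ in $\sigma(Y^*,Y)$, in agreement with (11).

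**Example 4** The boundedness requirement in (H) cannot be omitted. Extend the unit vectors of $X=\ell_2$ to a Hamel basis, and let $f_n$, $n\ge1$, be the coordinate functionals of distinct added vectors. At each point, all but finitely many $f_n$ vanish. So $f$ is real-valued, $f\ge0=f(\theta)$, and $\theta\in\partial f(\theta)$. Each $f_\lambda$ is a nonzero linear functional that vanishes on a dense subspace, and hence has no continuous affine minorant. The right-hand side of (12) is therefore empty.

We now show that, for lsc suprema on Fréchet spaces, the remaining restrictions in Theorem 8 are necessary for each individual $f$.

**Theorem 9** *Let $X$ be a Fréchet space, $f\in\Gamma_0(X)$, $M$ an affine subspace containing $\operatorname{dom}f$, and $\mathfrak m$ an infinite cardinal. Consider all families $(f_t)_{t\in T}$ of proper convex functions with supremum $f$ and $|T|\le\mathfrak m$.*

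(a) *Formula (11) holds for all these families, all $x\in\operatorname{dom}f$ and all $\varepsilon>0$ if and only if $\mathfrak m<\kappa(\operatorname{dom}f)$.*

(b) *The formula*

$$\partial_\varepsilon f(x)=\operatorname{cl}\Big\{\bigcup_{\lambda\in\Delta(T)}\partial_{\varepsilon+f_\lambda(x)-f(x)}(f_\lambda+\mathrm I_M)(x)\Big\}\tag{14}$$

*holds for all these families, all $x\in\operatorname{dom}f$ and all $\varepsilon>0$ if and only if $M=A$, $A$ is closed, and $\mathfrak m<\kappa(\operatorname{dom}f)$.*

**Proof** Sufficiency follows from Theorem 8. For necessity, we assume that $\theta\in\operatorname{dom}f$, so that $A=Y$ and $M$ is a linear subspace. In each of three cases we construct a family as in the statement with the following property:

$$\text{for each }\lambda\in\Delta(T),\text{ every continuous affine minorant of }f_\lambda+\mathrm I_M\text{ lies below }f-1.\tag{15}$$

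By (4), the right-hand side of (14) is then empty for $0<\varepsilon<1$. The left-hand side is nonempty because $f\in\Gamma_0(X)$.

*Case 1: $M\ne Y$.* Choose $v\in M\setminus Y$. Let $\psi_n$ be the convex function on $\mathbb R$ that equals $0$ at $0$, $-1$ on $]0,1/n]$, and $+\infty$ elsewhere. Put

$$f_n(y+sv):=f(y)+\psi_n(s)\qquad(y\in Y,\ s\in\mathbb R),$$

and $f_n:=+\infty$ outside $Y\oplus\mathbb Rv$. These functions are convex and have supremum $f$. They have proper closed hulls, since a continuous affine minorant $a$ of $f$ gives $f_n\ge a-|\langle\nabla a,v\rangle|-1$. For $y\in\operatorname{dom}f$ and small $s>0$, we have $(f_\lambda+\mathrm I_M)(y+sv)=f(y)-1$. Letting $s\downarrow0$ gives (15).

*Case 2: $Y$ is not closed.* By Lemma 1, $\tau$ is strictly finer than the induced topology. Both are metrizable and locally convex, hence Mackey topologies, so their duals differ. Take $\ell\in Y^*$ that is discontinuous for the induced topology. With $(U_k)$ as in Lemma 1, choose $v_k\in Y\cap U_k$ such that $\ell(v_k)\ge k$. The sets $K_n:=\operatorname{co}\{v_k:k\ge n\}\subset U_n$ are bounded in $X$, and $\ell\ge n$ on $K_n$. Define

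$$f_n(y):=\inf\{f(y-su)-s:\ s\in[0,1],\ u\in K_n\}.$$

This function is convex, because the set $\{(su,s):s\in[0,1],\,u\in K_n\}$ is convex. It satisfies $f_n\le f$ and equals $+\infty$ outside $Y$. It is proper, because $K_n$ is bounded and $f$ has a continuous affine minorant. For $y\in\operatorname{dom}f$ and large $k$, we have $(f_\lambda+\mathrm I_M)(y+v_k)\le f(y)-1$. Since $v_k\to\theta$ in $X$, property (15) follows.

It remains to prove that $\sup_nf_n\ge f$ on $Y$. Let $y\in Y$ and $r\in\mathbb R$ with $\sup_nf_n(y)<r$. Choose $s_n\in[0,1]$ and $u_n\in K_n$ such that the points $z_n:=y-s_nu_n$ satisfy

$$f(z_n)\le r+s_n.$$

Then $z_n\to y$ in $X$. The closed convex set $C':=\{z:f(z)\le\max\{r,f(\theta)\}+1\}$ spans $Y$ and contains $\theta$ and all the $z_n$. As $(z_n)$ is bounded in $X$, it is absorbed by each set $C'\cap U_k$. By Lemma 1 applied to $C'$, it is $\tau$-bounded. Therefore the right-hand side of

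$$ns_n\le s_n\ell(u_n)=\ell(y)-\ell(z_n)$$

is bounded, and $s_n\to0$. The lower semicontinuity of $f$ now gives $f(y)\le r$, as required.

*Case 3: $\mathfrak m\ge\kappa(\operatorname{dom}f)$.* Take a set $E\subset Y$ with $|E|\le\mathfrak m$ that is contained in no $L_{\operatorname{dom}f}(w)$. For $v\in E$, put

$$G_v:=\{z\in\operatorname{dom}f:v\in L_{\operatorname{dom}f}(z)\},$$

and let $f_v$ equal $f-1$ on $G_v$ and $f$ elsewhere. By (5), a strict convex combination of two points of $\operatorname{dom}f$ belongs to $G_v$ as soon as one of them does. Hence $f_v$ is convex. It is proper, and $\sup_vf_v=f$ because $\bigcap_{v\in E}G_v=\emptyset$.

Each $G_v$ is nonempty: $v$ is a positive multiple of some $z'-z''$ with $z',z''\in\operatorname{dom}f$, and then $(z'+z'')/2\in G_v$. Given $\lambda\in\Delta(E)$, choose one point in each $G_v$, $v\in\operatorname{supp}\lambda$. By (5), their average $z$ belongs to all these sets. Again by (5), for $y\in\operatorname{dom}f$ and $0<s\le1$,

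$$f_\lambda((1-s)y+sz)\le(1-s)f(y)+sf(z)-1.$$

Letting $s\downarrow0$, we see that every affine function on $Y$ lying below $f_\lambda$, continuous or not, lies below $f-1$. This proves (15). It also shows that the right-hand side of (11) is empty for $0<\varepsilon<1$, which gives the necessity in (a). □

For the original formula (3), Theorem 9 has the following consequence. We say that (3) *holds* for a family if it holds for all $x\in\operatorname{dom}f$ and all $\varepsilon>0$.

**Corollary 10** (a) *Let $X$ be a Fréchet space and $f\in\Gamma_0(X)$. Formula (3) holds for every countable family of proper convex functions with supremum $f$ if and only if $\operatorname{aff}(\operatorname{dom}f)=X$. It holds for such families of every cardinality if and only if $\operatorname{int}(\operatorname{dom}f)\ne\emptyset$.*

(b) *Let $\mathfrak m$ be an infinite cardinal. Consider the families of at most $\mathfrak m$ proper convex functions on a separable Banach space whose supremum is lsc and has a domain affinely spanning the space. Formula (3) holds for all such spaces and families if and only if $\mathfrak m<\operatorname{add}(\mathcal N)$.*

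**Proof** If $A\ne X$, the family in Case 1 above, with $M=X$, has $T^p=T$ and violates (3). If $A=X$, Step 2 in the proof of Theorem 8 shows that $T^p=T$ for every family of proper convex functions with supremum $f$. So (3) coincides with (14) for $M=X$, and Theorem 9 applies. In this case, $\kappa(\operatorname{dom}f)=\infty$ means that $\operatorname{dom}f$ has a nonempty algebraic interior. For an lsc convex function on a barrelled space, the algebraic and topological interiors of the domain coincide ([19, Theorem 2.2.20]). This proves (a).

Assertion (b) follows in the same way from Proposition 5. For necessity, take $X=\ell_2$ and $f=\mathrm I_{\ell_2^+}$. □

The continuum hypothesis gives $\operatorname{add}(\mathcal N)=\aleph_1$, whereas Martin's axiom with $2^{\aleph_0}>\aleph_1$ gives $\operatorname{add}(\mathcal N)>\aleph_1$ (see [3]). Thus, for $\mathfrak m=\aleph_1$, the validity of (3) for all the families in Corollary 10(b) is independent of ZFC.

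We end with an application to the problem

$$(P)\qquad\text{minimize }h(x)\quad\text{subject to }f_n(x)\le0,\ n\in\mathbb N.$$

The approximate KKT condition in [10, Corollary 16] assumes that every constraint function is lsc. Below, the constraint functions are only required to be convex, and the topological assumptions concern the objective and the feasible set $F$.

**Corollary 11** *Let $X$ be a Fréchet space, let $h\in\Gamma_0(X)$, and let $f_n:X\to\mathbb R\cup\{+\infty\}$ be convex. Suppose that $F$ and $A:=\operatorname{aff}(F\cap\operatorname{dom}h)$ are closed. For $\varepsilon>0$, a point $\bar x\in F\cap\operatorname{dom}h$ satisfies $h(\bar x)\le\inf_Fh+\varepsilon$ if and only if*

$$\theta\in\operatorname{cl}\Big\{\bigcup_{\mu\in\mathbb R_+^{(\mathbb N)}}\partial_{\varepsilon+f_\mu(\bar x)}(h+f_\mu+\mathrm I_A)(\bar x)\Big\}.$$

**Proof** The functions $h$ and $h+kf_n$, with $n\in\mathbb N$ and $k=1,2,\dots$, form a countable family of proper convex functions. Its supremum is $h+\mathrm I_F\in\Gamma_0(X)$, and its finite convex combinations are exactly the functions $h+f_\mu$, $\mu\in\mathbb R_+^{(\mathbb N)}$. The inequality $h(\bar x)\le\inf_Fh+\varepsilon$ means that $\theta\in\partial_\varepsilon(h+\mathrm I_F)(\bar x)$, so the result follows from Theorem 8(b). □
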